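# A short proof of the single-statement inference theorem for general additive value models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spliet and Tervonen (2014) characterized the comparisons that follow from one holistic weak preference statement when preferences are represented by an additive value function with non-decreasing partial value functions. Apart from dominance, such a comparison is characterized by an inclusion between intervals on each attribute. We give a short, self-contained proof of this theorem. Necessity is obtained by evaluating one unit step function and one sum of two unit steps, with no case analysis, perturbation argument or linear programming duality. Sufficiency is obtained by adding one inequality per attribute.

*Keywords:* Multiple criteria analysis; Preference inference; Additive value functions; Robust ordinal regression

## 1. Introduction

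Suppose that a Decision Maker (DM) compares alternatives by adding non-decreasing partial values over several attributes, and tells us only that $X$ is at least as good as $Y$. We ask for which alternatives $A$ and $B$ it follows that $A$ is at least as good as $B$. In Robust Ordinal Regression these conclusions form the necessary preference relation, which the UTA$^{GMS}$ method computes by linear programming (Greco, Mousseau, & Słowiński, 2008).

Spliet and Tervonen (2014) answered the question in terms of intervals of attribute evaluations. Their necessity argument perturbs a compatible value function to obtain one condition, and builds step functions case by case to obtain the other. Belahcene, Labreuche, Maudet, Mousseau, and Ouerdane (2015) later characterized inference from any finite set of statements through Farkas' lemma, which gives a second route to the theorem. The same authors subsequently described the necessary relation through cancellation (Belahcene et al., 2019).

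In this paper, we prove the single-statement theorem directly from the definitions (Section 2) and compare the argument with the two earlier routes (Section 3). The contribution is the proof, not the theorem. We close with some remarks on its scope (Section 4).

## 2. Analysis of the model with unit steps

Let $M$ be a finite set of alternatives and $S=\{1,\dots,n\}$ the set of attributes. Alternative $Z$ has evaluation $Z_i\in\mathbb R$ on attribute $i$. The set $\mathscr U$ consists of the value functions

$$u(Z)=\sum_{i\in S}u_i(Z_i) \tag{1}$$

in which every $u_i$ is non-decreasing. Given a set $P$ of statements $X\succsim Y$ with $X,Y\in M$, we call $u\in\mathscr U$ *compatible* if $u(X)\ge u(Y)$ for each of them. The first two definitions follow Spliet and Tervonen (2014).

**Definition 1.** The comparison $A\succsim B$ is *inferred* from $P$ if $u(A)\ge u(B)$ for every compatible $u$.

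**Definition 2.** The losses and gains of $P$ on attribute $i$ are

$$P_i^-=\bigcup_{\substack{(X\succsim Y)\in P\\ X_i<Y_i}}[X_i,Y_i],\qquad P_i^+=\bigcup_{\substack{(X\succsim Y)\in P\\ Y_i<X_i}}[Y_i,X_i]. \tag{2}$$

Our only tool is the following family of value functions.

**Definition 3.** For $i\in S$ and $t\in\mathbb R$, the *step at* $(i,t)$ is the function $s$ with $s(Z)=1$ if $Z_i>t$ and $s(Z)=0$ otherwise.

Steps and their sums belong to $\mathscr U$. For the step $s$ at $(i,t)$ and any alternatives $W,Z$,

$$s(Z)>s(W)\iff W_i\le t<Z_i. \tag{3}$$

One step gives the condition on losses, for any number of statements.

**Lemma 1.** *If $A\succsim B$ is inferred from $P$, then $[A_i,B_i]\subseteq P_i^-$ for every $i$ with $A_i<B_i$.*

**Proof.** Let $A_i\le t<B_i$ and let $s$ be the step at $(i,t)$. As $s(B)>s(A)$, the step is not compatible, so $s(Y)>s(X)$ for some $(X\succsim Y)\in P$. By (3), $t\in P_i^-$. Since $P_i^-$ is closed, it also contains $B_i$. □

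Two steps give the condition on gains. The idea is that a gain of one unit pays for any other unit step, wherever that step is placed.

**Lemma 2.** *Let $P=\{X\succsim Y\}$ and let $A_\ell<B_\ell$ for some $\ell\in S$. If $A\succsim B$ is inferred from $P$, then $P_i^+\subseteq[B_i,A_i]$ for every $i$.*

**Proof.** Let $Y_i\le t<X_i$, let $s$ be the step at $(i,t)$, and let $r$ be the step at $(\ell,A_\ell)$. Then

$$s(X)-s(Y)=1\ge r(Y)-r(X), \tag{4}$$

so $s+r$ is compatible. Therefore

$$s(A)-s(B)\ge r(B)-r(A)=1, \tag{5}$$

and $B_i\le t<A_i$ by (3). Thus $[Y_i,X_i)\subseteq[B_i,A_i)$, and taking closures gives the claim. □

For a single statement the two conditions are also sufficient.

**Theorem 1** (Spliet & Tervonen, 2014). *Let $A,B,X,Y\in M$ and $P=\{X\succsim Y\}$, and let $A_\ell<B_\ell$ for some $\ell\in S$. Then $A\succsim B$ is inferred from $P$ if and only if, for every $i\in S$,*

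*(a) $[A_i,B_i]\subseteq P_i^-$ when $A_i<B_i$, and*

*(b) $P_i^+\subseteq[B_i,A_i]$ when $A_i\ge B_i$.*

**Proof.** Lemmas 1 and 2 give necessity. Conversely, assume (a) and (b), and fix $i$. If $A_i<B_i$ or $Y_i<X_i$, the applicable inclusion gives $A_i\ge X_i$ and $Y_i\ge B_i$. Otherwise $A_i\ge B_i$ and $Y_i\ge X_i$. Either way, every non-decreasing $u_i$ satisfies

$$u_i(A_i)+u_i(Y_i)\ge u_i(B_i)+u_i(X_i). \tag{6}$$

Summing over $i$ gives $u(A)-u(B)\ge u(X)-u(Y)$, and the right-hand side is non-negative when $u$ is compatible. □

The hypothesis on $\ell$ holds whenever $A$ and $B$ are Pareto-optimal and have different evaluations, which is the setting of Spliet and Tervonen. If it fails, then $A_i\ge B_i$ for all $i$, and $A\succsim B$ is inferred by monotonicity alone. All pairs $A,B$ are therefore covered, and nothing is assumed about $X$ and $Y$.

The proof also shows how inference can fail.

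**Corollary 1.** *Under the hypotheses of Theorem 1, either $u(A)-u(B)\ge u(X)-u(Y)$ for all $u\in\mathscr U$, or some step or sum of two steps is compatible and ranks $B$ strictly above $A$.*

**Proof.** Lemmas 1 and 2 apply the inference only to steps and sums of two steps. If no such function is a compatible counterexample, then (a) and (b) hold, and hence so does (6). □

For example, let $X=(3,1,5,0)$, $Y=(2,4,5,0)$, $A=(4,2,0,5)$ and $B=(1,3,0,5)$. Conditions (a) and (b) hold, so $A\succsim B$ is inferred. Raising $B_1$ to $2.5$ violates (b). The sum of the steps at $(1,2)$ and $(2,2)$ then gives value 1 to $X$, $Y$ and $A$, and value 2 to $B$.

For completeness, we record a sufficient condition for several statements. It is the elementary direction of the characterization of Belahcene et al. (2015, Theorem 5), written in terms of steps. Theorem 1 does not depend on it.

**Proposition 1.** *Let $P=\{X^j\succsim Y^j: j=1,\dots,m\}$. Suppose that there are $\lambda_1,\dots,\lambda_m\ge0$ such that every step $s$ satisfies*

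$$s(A)-s(B)\ge\sum_{j=1}^m\lambda_j\,[s(X^j)-s(Y^j)]. \tag{7}$$

*Then $A\succsim B$ is inferred from $P$.*

**Proof.** Let $u\in\mathscr U$. For each attribute $i$ and each pair $t<t'$ of consecutive evaluations on it in $M$, give the step at $(i,t)$ the weight $u_i(t')-u_i(t)\ge0$. On $M$, the weighted sum of these steps differs from $u$ by a constant. Hence (7) holds with $u$ in place of $s$, and its right-hand side is non-negative when $u$ is compatible. □

## 3. Comparison with earlier proofs

Lemmas 1 and 2 reprove, in contrapositive form, the lemmas with the same numbers in Spliet and Tervonen (2014). For their first lemma, they take an arbitrary compatible function, insert a jump larger than its total range, and verify the result through two chains of estimates (their Eqs. (5)–(13)). In our proof the jump alone is the value function, so these estimates disappear.

For their second lemma, they use the first one to locate an attribute on which $B$ beats $A$ within the losses of $P$. They then construct step functions on two attributes, distinguishing cases by the relative positions of the evaluations. The idea of a two-step counterexample is theirs, and our $r$ is their $u_\ell$ with $\varepsilon=1$. Two changes remove the reduction and the cases:

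- The threshold $t$ ranges over the whole gain interval, so one argument handles every way in which the inclusion could fail.
- The two steps have equal height, so (4) holds wherever $r$ lies. We need no information about $X_\ell$ and $Y_\ell$, and need not check that $i\ne\ell$.

The route through Belahcene et al. (2015, Theorems 1 and 3–5) places the comparison on a finite grid, rewrites value functions in terms of their increments, and applies Farkas' lemma to obtain multipliers as in (7). To reach Theorem 1, one must then show that the single multiplier can be taken equal to one, and translate the coordinate inequalities back into intervals. Their result is more general, but the proof of Theorem 1 above uses none of these stages.

Two of our ingredients are standard. Testing a statement about monotone functions on unit steps is familiar from stochastic dominance. Summing (6) is a cancellation argument of the kind used in conjoint measurement (Krantz, Luce, Suppes, & Tversky, 1971) and by Belahcene et al. (2019).

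## 4. Discussion

Although the proof uses steps, the theorem is unchanged if the partial value functions are required to be continuous, strictly increasing or normalized, provided that some compatible $v$ meets the requirements. Sufficiency is unaffected by shrinking $\mathscr U$. For necessity, let $u\in\mathscr U$ be compatible with $u(B)>u(A)$. Interpolate each $u_i$ linearly between the evaluations occurring in $M$, and extend it by constants outside their range. For small $\varepsilon>0$, the function $u+\varepsilon v$ is compatible, inherits continuity and strict monotonicity from $v$, and still ranks $B$ above $A$. A positive affine transformation normalizes it.

The restriction to one statement enters necessity only in (4), where $s+r$ has a single constraint to satisfy. With several statements, $r$ may violate a constraint that $s$ does not compensate. Our simplification therefore concerns the single-statement theorem, and we claim nothing new for several statements.

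Finally, the text of Spliet and Tervonen (2014) was available to us only as far as the proof of their Lemma 2. Theorem 1 is therefore our wording of the characterization they announce, with (a) and (b) being the negations of the two obstructions in their Lemmas 1 and 2. For the same reason, we have not compared Proposition 1 with their sufficient conditions for several statements.
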